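\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EAO}{\operatorname{EAO}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\interp}{\noindent\textbf{Interpretation.} }

\title{A Central Limit Theorem for Off-policy Estimation\\ in Networks without Influential Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of causal effects under interference are sums of unit-level terms, each depending on a set of treatments. Their normal approximation usually rests on a dependency graph, and so requires that few of these sets overlap. We show that, when treatments are assigned independently, no restriction on overlap is needed. Suppose the terms are bounded. Let $b$ be the largest total range of the terms that any one treatment enters, and let $\sigma^2$ be the variance of the sum. The sum is asymptotically normal whenever $b^2\lambda=o(\sigma^2)$, where $\lambda$ is an average logarithmic Fourier degree, at most $1+\log s$ if each term involves at most $s$ treatments. This verifies the Doob-martingale conditions for which Loomba and Eckles asked for a primitive criterion. We also prove a Berry--Esseen bound of order $b/\sigma$ up to logarithms, and that order cannot be improved. For $n$ bounded terms on a network of maximum degree $k$, with $\sigma^2$ of order $n$, normality holds for $k=o(\sqrt{n/\log n})$ and can fail at $k\asymp\sqrt n$. Dependency-graph criteria stop at $n^{1/4}$ in the worst case. Under a Lindeberg condition the limit theorem extends to unbounded transport weights, and an observable variance estimator gives asymptotically conservative confidence sets, including simultaneous bands for policy curves of fixed degree.
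\end{abstract}

\section{Introduction}\label{sec:intro}

In a network experiment, a typical estimator averages one term per unit, and each term depends on the treatments of several units. Horvitz--Thompson estimators of exposure contrasts \cite{aronow} have this form, as do estimators for low-order interference \cite{cortez} and the off-policy estimators of Loomba and Eckles \cite{le}, which transport outcomes from one Bernoulli policy to another. To justify confidence intervals, \cite{le} state a central limit theorem under two conditions on a Doob martingale of the estimator: its increments must be small, and its quadratic variation must concentrate. They leave open which primitive network or Fourier conditions imply these, and how to construct the filtration. Their intervals further assume that an estimated variance bound is ratio-consistent.

The usual primitive conditions come from a dependency graph, which joins two terms when they share a treatment. Let $D$ be its maximum degree, and let $\sigma^2$ be the variance of a sum of $n$ uniformly bounded terms. Stein's method gives normality when $nD^2=o(\sigma^3)$ \cite{rinott}, and the method of cumulants does so when $(n/D)^{1/m}D=o(\sigma)$ for some fixed $m$ \cite{janson88}. The difficulty is that $D$ counts friends of friends. If everyone has $k$ neighbors, $D$ can be of order $k^2$, although no treatment enters more than about $k$ terms. Variance and tail bounds that depend only on the latter number are known \cite{madiman,finner,gavinsky}. We are not aware of a general central limit theorem with that property.

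Here we prove one. The main obstacle is that the variance can be far smaller than its worst-case bound, so every error must be measured against the actual variance. We overcome it with an off-policy argument. We imagine running the experiment under a different, carefully chosen design, and transporting the sum back by local inverse-probability weights. That fictitious estimator has a nonnegative second moment. Expanding it shows that the variance of the original sum cannot be very sensitive to individual treatments.

This gives three results. First, we bound the fluctuation of the quadratic variation when treatments are revealed in random order. The bound involves only the load carried by a single treatment and an average logarithmic Fourier degree, and it yields both Doob conditions. Second, we prove a Berry--Esseen bound that is optimal up to logarithms. Third, under a Lindeberg condition that allows unbounded weights, we show that a simple variance estimator is conservative in probability, so that coverage needs no separate consistency assumption. The results hold for arbitrary independent randomization seeds, with constants that do not depend on their distributions.

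Other limit theorems under interference use additional structure, such as decay with network distance \cite{leung}, anonymous responses on graphs with a limiting kernel \cite{liwager,parkwager}, or conditions on equilibrium influence \cite{menzel}. The condition $k^2=o(n)$ appears in \cite{ogburn} for a structural equation model, analyzed through dependency neighborhoods. For polynomials of fixed degree, fourth-moment and contraction criteria \cite{dejong,npr} offer another route, with constants that grow with the degree. We allow interactions of every order. Our proofs borrow the idea of tracking a conditional variance along a random reveal from stochastic localization \cite{eldan,cheneldan,emz}, and a smoothing argument from Bolthausen \cite{bolthausen}.

Secs.~\ref{sec:setup} through \ref{sec:clt} give the setup, the sensitivity inequality, and the limit theorems. Secs.~\ref{sec:inference} and \ref{sec:curve} treat inference and policy curves. All proofs are in Appendix~\ref{sec:proofs}.

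\section{Setup and the load of a treatment}\label{sec:setup}

Potential outcomes are fixed, and the assignment $\boldsymbol Z$ is a function of independent seeds $U_1,\dots,U_N$ with arbitrary distributions. Under a Bernoulli design with probabilities $\boldsymbol\pi$, the seeds are the treatments themselves and $N=n$. In a clustered, paired, or stratified design, a seed can be the assignment of a whole cluster, pair, or stratum. Write $U_A=(U_l)_{l\in A}$. We study
\[
S\triangleq\sum_{i=1}^nX_i,\qquad X_i=x_i(U_{\Gamma_i}),\qquad\sigma^2\triangleq\Var(S),
\]
where the influence sets $\Gamma_i\subseteq[N]$ and the measurable functions $x_i$ are arbitrary.

The motivating example is the estimator of the expected average outcome (EAO) under a target policy $\boldsymbol\pi'$ \cite{le}. It equals $S/n$ with
\begin{equation}\label{eq:offpolicy}
X_i=Y_i\sum_{V\in\mathcal S_i}\Delta^V\chi^V,\qquad
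\chi^V\triangleq\prod_{l\in V}\frac{Z_l-\pi_l}{\sqrt{\pi_l(1-\pi_l)}},\qquad
\Delta^V\triangleq\prod_{l\in V}\frac{\pi'_l-\pi_l}{\sqrt{\pi_l(1-\pi_l)}},
\end{equation}
where $Y_i=y_i(\boldsymbol Z)$ is the observed outcome and $\mathcal S_i$ is the retained Fourier support. Exposure contrasts have the same form. The set $\Gamma_i$ must contain every treatment that enters the outcome, the exposure indicators, or the weight.

Let $I_l\triangleq\{i:l\in\Gamma_i\}$ be the set of terms that seed $l$ enters, and define
\[
k\triangleq\max_l|I_l|,\qquad s\triangleq\max_i|\Gamma_i|.
\]
We say that the sum has \emph{load at most $b$} if there are numbers $c_i>0$ such that
\begin{equation}\label{eq:load}
\sup x_i-\inf x_i\le c_i\quad\text{for all }i,\qquad\sum_{i\in I_l}c_i\le b\quad\text{for all }l.
\end{equation}
If every $X_i$ lies in $[0,1]$, we may take $b=k$. By comparison, the number $D$ of other influence sets that meet a given one can be as large as $\min\{s(k-1),n-1\}$. Fixing some seeds, or averaging over them, preserves \eqref{eq:load}.

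Every square-integrable function $G$ of the seeds has an orthogonal Hoeffding decomposition $G=\sum_{V\subseteq[N]}G_V$, with $\E[G\mid U_A]=\sum_{V\subseteq A}G_V$ \cite{efronstein,odonnell}. Under a Bernoulli design, $G_V$ is the Fourier term $\hat g(V)\chi^V$. Let $H_m\triangleq1+\frac12+\dots+\frac1m$. When $\sigma>0$, define the \emph{harmonic degree}
\[
\lambda\triangleq\frac1{\sigma^2}\sum_{V\ne\emptyset}H_{|V|}\,\E S_V^2 .
\]
We always have $1\le\lambda\le H_s\le1+\log s$. If the terms have Fourier degree at most $d$, then $\lambda\le H_d$. Unless stated otherwise, $C$ denotes an absolute constant that may change between lines.

\section{Sensitivity of the variance to individual treatments}\label{sec:key}

We begin with a known fact, the variance drop inequality of Madiman and Barron \cite{madiman} and its dual.

\begin{lemma}[Variance drop]\label{lem:drop}
Let $c_i>0$ satisfy $\sum_{i\in I_l}c_i\le b$ for all $l$. For square-integrable $G$, and square-integrable functions $G_i$ of $U_{\Gamma_i}$,
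\begin{align}
\sum_ic_i\Var\big(\E[G\mid U_{\Gamma_i}]\big)&\le b\Var(G),\label{eq:bessel}\\
\Var\Big(\sum_iG_i\Big)&\le b\sum_i\frac{\Var(G_i)}{c_i}.\label{eq:drop}
\end{align}
\end{lemma}

For terms in $[0,1]$ this gives $\sigma^2\le nk$, but the actual variance may be of any smaller order. The next inequality, which is the main step of the paper, is stated in terms of the actual variance.

\begin{proposition}[Variance sensitivity]\label{prop:key}
If $S$ has load at most $b$, then
\begin{equation}\label{eq:key}
\sum_{l=1}^N\Var\Big(\E\big[(S-\E S)^2\mid U_l\big]\Big)\le130\,b^2\sigma^2 .
\end{equation}
\end{proposition}

\interp Changing one seed moves $S$ by at most $b$, so it is natural that each term on the left is $O(b^2\sigma^2)$. The proposition says that all $N$ terms together obey the same bound, whatever the sizes and overlaps of the influence sets.

The proof uses policy transport. Let $\nu$ be a second product design, under which seed $l$ has density $1+h_l$ relative to its actual law. The local inverse-probability weights $W_A\triangleq\prod_{l\in A}(1+h_l(U_l))^{-1}$ transport from $\nu$ back to the actual design. Integrating seed by seed gives, for any set $L$ of units,
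\begin{equation}\label{eq:positivity}
0\le\E_\nu\Big(\sum_{i\in L}X_iW_{\Gamma_i}\Big)^2=\sum_{i,j\in L}\E\big[X_iX_jW_{\Gamma_i\cap\Gamma_j}\big].
\end{equation}
The term of first order in $h$ on the right is the difficult part of \eqref{eq:key}, and the remainder is controlled by $b^2$. A nonnegative function with a small value and bounded curvature must have a small slope, as in Glaeser's inequality \cite{glaeser}.

\section{Doob conditions and normal approximation}\label{sec:clt}

Reveal the seeds one at a time. Let $\F_m$ be generated by the labels and values of the first $m$ seeds revealed, and let
\[
\xi_m\triangleq\E[S\mid\F_m]-\E[S\mid\F_{m-1}].
\]
Along a sequence of experiments, whose index we suppress, the conditions of \cite[Theorem B.1]{le} are
\begin{equation}\label{eq:doob}
\frac1{\sigma^2}\E\max_m\xi_m^2\to0,\qquad\frac1{\sigma^2}\sum_m\xi_m^2\xrightarrow{p}1 .
\end{equation}
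By McLeish's theorem \cite{mcleish}, they imply $(S-\E S)/\sigma\xrightarrow{d}\mathcal N(0,1)$. The \emph{random reveal} uses a uniformly random order, independent of the seeds. It is a device of the analysis and does not change the experiment.

\begin{theorem}[Central limit theorem under small load]\label{thm:clt}
Let $S$ have load at most $b$ and $\sigma>0$. Under the random reveal, $|\xi_m|\le b$ and
\begin{equation}\label{eq:qv}
\E\Big(\frac1{\sigma^2}\sum_m\xi_m^2-1\Big)^2\le130\,\frac{b^2\lambda}{\sigma^2}.
\end{equation}
Consequently, if $b^2\lambda=o(\sigma^2)$, then \eqref{eq:doob} holds and $(S-\E S)/\sigma\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\interp The obvious sufficient condition for the first Doob condition is $b=o(\sigma)$. Up to the factor $\sqrt\lambda$, it also implies the second. When the interaction order is bounded, that factor is a constant.

With a slightly stronger hypothesis, the order of the reveal is irrelevant and the approximation has a rate. Define
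\[
\varepsilon\triangleq\frac{b\sqrt{H_N}}{\sigma}.
\]

\begin{proposition}[Every reveal order]\label{prop:order}
Let $S$ have load at most $b$, with $\varepsilon\le1$. For every deterministic order,
\[
\E\Big(\frac1{\sigma^2}\sum_m\xi_m^2-1\Big)^2\le C\varepsilon^{2/3}.
\]
In particular, $\varepsilon\to0$ implies \eqref{eq:doob} for every sequence of deterministic orders.
\end{proposition}

\begin{theorem}[Berry--Esseen bound]\label{thm:be}
Let $S$ have load at most $b$, with $\varepsilon\le1$, and let $\Phi$ be the standard normal distribution function. Then
\[
\sup_y\Big|\PP\Big(\frac{S-\E S}{\sigma}\le y\Big)-\Phi(y)\Big|\le C\varepsilon\log(e/\varepsilon).
\]
\end{theorem}

\interp Up to logarithms, the rate is the classical one for independent terms of size $b$. For example, suppose treatments are assigned to pairs of units and bounded terms are measured on units; see \cite{kuriksha} for experiments of this kind. If each term may depend on all $n-1$ incident treatments, the dependency graph is complete. But $k=2$, so the error is $O(n^{-1/2}\log^{3/2}n)$ whenever $\sigma^2$ is at least of order $n$.

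\begin{proposition}[Sharpness]\label{prop:sharp}
Under the Bernoulli$(1/2)$ design, the following hold.
\begin{enumerate}
\item[(a)] For every $a>0$, there are unbiased off-policy estimators \eqref{eq:offpolicy} with uniformly bounded terms, $s=2$, $\lambda=1$, $k=\lfloor a\sqrt n\rfloor$, $\sigma^2\asymp n$ and $\limsup b/\sigma\le4a$ whose standardized limit is not normal.
\item[(b)] Whenever $k$ divides $n$, there is a sum with terms in $[-1,1]$, $s=1$, $b=2k$ and $\sigma^2=nk$ for which the distance in Theorem~\ref{thm:be} is at least $b/(C\sigma)$.
\end{enumerate}
\end{proposition}

Thus the conditions and the rate are sharp apart from logarithms. Table~\ref{tab:rates} compares them with dependency-graph criteria. The additive structure in \eqref{eq:load} is also essential. The statistic $|\sum_l(2Z_l-1)|$ changes by at most $2$ with any one treatment and has variance of order $n$, yet its limit is half-normal.

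\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\hline
Result & Criterion & $\sigma^2\asymp n$ & $\sigma^2\asymp nk$\\
\hline
Stein's method \cite{rinott} & $nD^2=o(\sigma^3)$ & $k=o(n^{1/8})$ & $k=o(n^{1/5})$\\[2pt]
Cumulants \cite{janson88} & $(n/D)^{1/m}D=o(\sigma)$ & $k\le n^{1/4-\eta}$ & $k\le n^{1/3-\eta}$\\[2pt]
Theorem~\ref{thm:clt} & $k^2H_k=o(\sigma^2)$ & $k=o(\sqrt{n/\log n})$ & $k=o(n/\log n)$\\[2pt]
Normality can fail & & $k\asymp\sqrt n$ & $k\asymp n$\\
\hline
\end{tabular}
\caption{\textbf{Network degrees that guarantee asymptotic normality.} Terms are uniformly bounded and $s\le k$. The first two rows use the worst case $D\asymp k^2$, and $\eta>0$ is any fixed number.}
\label{tab:rates}
\end{table}

\section{Unbounded weights and conservative inference}\label{sec:inference}

Transport weights can have a range far larger than their standard deviation, so we now replace boundedness by a Lindeberg condition. We also allow several targets at once. Fix a dimension $r$, and let $\widehat\theta_i\in\mathbb R^r$ be square-integrable functions of $U_{\Gamma_i}$. Define
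\[
\widehat\theta\triangleq\frac1n\sum_i\widehat\theta_i,\qquad\theta\triangleq\E\widehat\theta,\qquad\Sigma\triangleq\operatorname{Cov}(n\widehat\theta),\qquad\zeta_i\triangleq\Sigma^{-1/2}(\widehat\theta_i-\theta),
\]
where $\Sigma$ is assumed nonsingular. The condition is
\begin{equation}\label{eq:lindeberg}
k\sum_i\E\Big[\|\zeta_i\|^2\,\ind\Big\{\|\zeta_i\|>\frac{\eta}{k\sqrt{H_s}}\Big\}\Big]\to0\qquad\text{for every }\eta>0 .
\end{equation}
Apart from $H_s$ and the common centering, it has the form of Janson's condition for $m$-dependent sequences \cite{janson21}, with $k$ in place of $m$.

The variance is not identified in general \cite{le}. When the influence sets are known, we can compute
\begin{equation}\label{eq:vhat}
\widehat V\triangleq\frac1{n^2}\sum_{l=1}^N\Big(\sum_{i\in I_l}(\widehat\theta_i-\widehat\theta)\Big)\Big(\sum_{i\in I_l}(\widehat\theta_i-\widehat\theta)\Big)^{\!\top}.
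\end{equation}
Estimators of this jackknife type are familiar. With a fixed centering, they are conservative in expectation by the Efron--Stein inequality \cite{efronstein}; see \cite{jackknife} for their use under interference. Coverage requires a statement in probability.

\begin{theorem}[Lindeberg theorem and coverage]\label{thm:inference}
Assume \eqref{eq:lindeberg}. Then:
\begin{enumerate}
\item[(a)] each coordinate of $\sum_i\zeta_i$ satisfies \eqref{eq:doob} under the random reveal, and $n\Sigma^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_r)$;
\item[(b)] the smallest eigenvalue of $n^2\Sigma^{-1/2}\widehat V\Sigma^{-1/2}$ is at least $1-o_p(1)$;
\item[(c)] if $\kappa_{r,\alpha}$ is the $1-\alpha$ quantile of the chi-square law with $r$ degrees of freedom, then
\[
\liminf\,\PP\Big(|a^\top(\widehat\theta-\theta)|\le\sqrt{\kappa_{r,\alpha}\,a^\top\widehat Va}\ \text{ for all }a\in\mathbb R^r\Big)\ge1-\alpha .
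\]
\end{enumerate}
\end{theorem}

\interp One condition gives both normality and coverage. The estimator $\widehat V$ need not converge: the proof shows that the observable sums in \eqref{eq:vhat} are aligned with the unobservable Doob increments, which bounds $\widehat V$ from below. The analyst may also merge seeds into blocks, provided \eqref{eq:lindeberg} holds for the merged seeds. Under partial interference, merging by cluster turns \eqref{eq:vhat} into the usual cluster-robust estimator.

\section{Simultaneous bands for the policy curve}\label{sec:curve}

Consider a homogeneous Bernoulli design with fixed probability $p\in(0,1)$, and a fixed truncation order $d\le s$. For $j=0,\dots,d$ and a target probability $q$, set
\[
\widehat\theta_{i,j}\triangleq\binom sj^{-1/2}Y_i\sum_{V\subseteq\Gamma_i,\,|V|=j}\chi^V,\qquad
a_j(q)\triangleq\binom sj^{1/2}\bigg(\frac{q-p}{\sqrt{p(1-p)}}\bigg)^j .
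\]
Then $a(q)^\top\widehat\theta$ is the estimator \eqref{eq:offpolicy} that retains the subsets of $\Gamma_i$ of size at most $d$. If $y_i$ depends only on $\Gamma_i$, its mean $\EAO_{\le d}(q)\triangleq a(q)^\top\theta$ is the order-$d$ Taylor polynomial of the policy curve at $p$. It equals $\EAO(q)$ when every $y_i$ has degree at most $d$ \cite{le}.

\begin{corollary}[Policy-curve band]\label{cor:curve}
Suppose each $y_i$ depends only on the treatments in $\Gamma_i$ and $|y_i|\le M$. Let $\gamma$ be the smallest eigenvalue of $\Sigma$. If $M^2k^2(\log n)^{d+1}=o(\gamma)$, then the band
\[
a(q)^\top\widehat\theta\pm\sqrt{\kappa_{d+1,\alpha}\,a(q)^\top\widehat Va(q)}
\]
covers $\EAO_{\le d}(q)$ for all $q\in[0,1]$ simultaneously, with asymptotic probability at least $1-\alpha$.
\end{corollary}

\interp If $M$ is fixed and $\gamma$ is at least of order $n$, the band is valid on every network with $k=o(\sqrt n/(\log n)^{(d+1)/2})$. The order $d$ affects only the logarithm. Such a band is what the tests of spillover mechanisms proposed in \cite{le} require. For example, with $d=2$, additive interference is rejected when the band contains no straight line. The corollary concerns coverage only; the width of the band still grows with the variance of the weights.

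\section{Discussion}\label{sec:discussion}

A dependency graph records that two terms share a treatment, but it does not record that each term has only a bounded amount of variance to share among all its treatments. The load uses this information. Up to logarithms, a sum of bounded local functions of independent treatments is close to normal once the terms entered by any single treatment have a total range that is small relative to the standard deviation.

Several limitations remain. We do not know whether the factor $\lambda$ in Theorem~\ref{thm:clt} can be removed. Our conditions involve the true variance, so applications need a lower bound on it, as they do with dependency-graph criteria. The limit is centered at the mean of the estimator, and any bias from a misspecified Fourier support must be handled separately. The estimator $\widehat V$ requires known influence sets and can be very conservative: for uncorrelated terms with equal means and influence sets of size $s$, it overstates the variance by a factor of about $s$. Finally, correlated designs are covered only through independent seeds of small load. We make no claim about complete randomization of the whole population or about rerandomization.

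\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:drop}}
\begin{proof}
For nonempty $V$, choose any $l\in V$ to see that $\sum_{i:V\subseteq\Gamma_i}c_i\le b$. The left side of \eqref{eq:bessel} equals $\sum_{V\ne\emptyset}\E G_V^2\sum_{i:V\subseteq\Gamma_i}c_i$, which proves it. Next, $(G_i)_V=0$ unless $V\subseteq\Gamma_i$. Cauchy--Schwarz therefore gives $(\sum_i(G_i)_V)^2\le b\sum_i(G_i)_V^2/c_i$. Taking expectations and summing over $V\ne\emptyset$ proves \eqref{eq:drop}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:key}}
\begin{proof}
Center each $X_i$, so that $\E X_i=0$ and $|X_i|\le c_i$. Let $T_l\triangleq\sum_{i\in I_l}X_i$, so $|T_l|\le b$, and let $P_lG\triangleq\E[G\mid U_l]-\E G$. Since $S-T_l$ does not depend on $U_l$, and $S^2=(S-T_l)^2+2ST_l-T_l^2$,
\begin{equation}\label{eq:split}
P_l(S^2)=2f_l-w_l,\qquad f_l\triangleq P_l(ST_l),\qquad w_l\triangleq P_l(T_l^2).
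\end{equation}

\emph{Step 1: the terms $f_l$.} Write $f_A=\sum_{l\in A}f_l$ and $F=\sum_l\E f_l^2$. The $f_l$ are independent and centered, and $X_if_{\Gamma_i}$ is a function of $U_{\Gamma_i}$. By Cauchy--Schwarz and \eqref{eq:drop},
\[
F=\sum_l\E[f_lST_l]=\E\Big[S\sum_iX_if_{\Gamma_i}\Big]\le\sigma\Big(b\sum_ic_i\sum_{l\in\Gamma_i}\E f_l^2\Big)^{1/2}\le\sigma b\sqrt F .
\]
Hence $F\le b^2\sigma^2$.

\emph{Step 2: the fictitious design.} Let $h_l\triangleq w_l/(22b^2)$. It is a centered function of $U_l$ with $|h_l|\le1/22$, so $1+h_l$ is a positive probability density. Define
\[
h_A\triangleq\sum_{l\in A}h_l,\qquad v(A)\triangleq\sum_{l\in A}\E h_l^2,\qquad v\triangleq v([N]),\qquad t_{ij}\triangleq\E[X_iX_jh_{\Gamma_i\cap\Gamma_j}].
\]
Then
\begin{equation}\label{eq:tsum}
\sum_{i,j}t_{ij}=\sum_l\E[h_lT_l^2]=\sum_l\E[h_lw_l]=22b^2v .
\end{equation}
The load condition gives
\begin{equation}\label{eq:count}
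\sum_ic_iv(\Gamma_i)\le bv,\qquad\sum_jc_jv(\Gamma_i\cap\Gamma_j)\le b\,v(\Gamma_i).
\end{equation}
Call $i$ \emph{light} if $v(\Gamma_i)\le1/2$ and \emph{heavy} otherwise. Let $L$ be the set of light units.

\emph{Step 3: pairs of light units.} By \eqref{eq:count}, $\sum_{i\notin L}c_i\le2bv$. By \eqref{eq:drop}, the sum of the heavy terms then has variance at most $2b^2v$. Thus
\[
\E\Big(\sum_{i\in L}X_i\Big)^2\le2\sigma^2+4b^2v .
\]
Write $W_A=1-h_A+\rho_A$. Since $(1+h)^{-1}\ge e^{-h}$, we have $W_A\ge e^{-h_A}\ge1-h_A$, so $\rho_A\ge0$. Also $\E(1+h_l)^{-1}=1+\E[h_l^2/(1+h_l)]\le1+2\E h_l^2$. For $v(A)\le1/2$ this yields
\[
\E|\rho_A|=\E W_A-1\le e^{2v(A)}-1\le4v(A).
\]
Now use \eqref{eq:positivity}. That identity holds because the density $\prod_l(1+h_l)$ cancels one weight factor for each seed in $\Gamma_i\cup\Gamma_j$, and integrates to one over the other seeds. Together with \eqref{eq:count}, it gives
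\[
\sum_{i,j\in L}t_{ij}\le\E\Big(\sum_{i\in L}X_i\Big)^2+4\sum_{i,j\in L}c_ic_jv(\Gamma_i\cap\Gamma_j)\le2\sigma^2+8b^2v .
\]

\emph{Step 4: pairs with a heavy unit.} The product $X_jh_{\Gamma_i\cap\Gamma_j}$ is a function of $U_{\Gamma_j}$. Conditioning on these seeds gives
\[
|t_{ij}|\le c_j\,v(\Gamma_i\cap\Gamma_j)^{1/2}\Var\big(\E[X_i\mid U_{\Gamma_j}]\big)^{1/2}.
\]
Sum over $j$ using Cauchy--Schwarz, \eqref{eq:count}, and \eqref{eq:bessel}. For heavy $i$,
\[
\sum_j|t_{ij}|\le\big(b\,v(\Gamma_i)\big)^{1/2}(bc_i^2)^{1/2}\le\sqrt2\,bc_iv(\Gamma_i).
\]
By symmetry and \eqref{eq:count}, the pairs with a heavy unit contribute at most $2\sqrt2\,b^2v\le3b^2v$.

\emph{Step 5: conclusion.} Steps 3 and 4 and \eqref{eq:tsum} give $22b^2v\le2\sigma^2+11b^2v$. Hence $\sum_l\E w_l^2=484b^4v\le88b^2\sigma^2$. By \eqref{eq:split} and the triangle inequality, the left side of \eqref{eq:key} is at most $(2+\sqrt{88})^2b^2\sigma^2\le130b^2\sigma^2$.
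\end{proof}

\subsection*{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Changing one seed changes $S$ by at most $b$, so $|\xi_m|\le b$ in any order. Define
\[
M_m\triangleq\E[S\mid\F_m],\qquad R_m\triangleq\Var(S\mid\F_m),\qquad Q_m\triangleq R_m-R_{m-1}+\xi_m^2 .
\]
Since $R_0=\sigma^2$ and $R_N=0$, we have $\sum_mQ_m=\sum_m\xi_m^2-\sigma^2$. Moreover,
\[
Q_m=\E[(S-M_{m-1})^2\mid\F_m]-\E[(S-M_{m-1})^2\mid\F_{m-1}],
\]
so the $Q_m$ are martingale differences. Given $\F_{m-1}$, the sum $S$ has load at most $b$ in the $N-m+1$ remaining seeds, and the next label is uniform among them. Proposition~\ref{prop:key}, applied conditionally, gives
\begin{equation}\label{eq:step}
\E[Q_m^2\mid\F_{m-1}]\le\frac{130\,b^2R_{m-1}}{N-m+1}.
\end{equation}
Let $A_m$ be the set of the first $m$ labels. Then $\E R_m=\sum_{V\ne\emptyset}\PP(V\not\subseteq A_m)\,\E S_V^2$. We claim that
\[
\sum_{m=0}^{N-1}\frac{\PP(V\not\subseteq A_m)}{N-m}=H_{|V|}.
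\]
To see this, generate the order by independent unit-rate exponential clocks. The wait after the $m$th ring has mean $1/(N-m)$ and is independent of the order. The left side is therefore the expected time until all clocks in $V$ have rung, which is $H_{|V|}$.

Summing the expectations of \eqref{eq:step} now gives $\E(\sum_mQ_m)^2\le130b^2\lambda\sigma^2$, which is \eqref{eq:qv}. Since $\lambda\ge1$, the hypothesis $b^2\lambda=o(\sigma^2)$ gives both parts of \eqref{eq:doob}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:order}}
\begin{proof}
Let $K=\lceil\varepsilon^{-2/3}\rceil$, so that $K^3\varepsilon^2\le8$ and $b^2\le2\sigma^2/K$. Cut the given order into consecutive blocks, closing a block as soon as its sum of $\E\xi_m^2$ reaches $\sigma^2/K$. There are at most $K+1$ blocks, and each such sum is at most $3\sigma^2/K$. Let $S^{(a)}$ be the conditional expectation of $S$ given the first $a$ blocks. It has load at most $b$ and variance at most $\sigma^2$.

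Let $J_a$ be the sum of squared increments in block $a$. Let $J'_a$ be the same quantity when each block is independently shuffled. The argument for \eqref{eq:step} applies to $S^{(a)}$ under the shuffled order, with the number of seeds left in the current block as denominator. Each block contributes at most $130b^2\sigma^2H_N$, so
\begin{equation}\label{eq:blocks}
\Var(J'_1+\dots+J'_a)\le130(K+1)\varepsilon^2\sigma^4\le C\sigma^4/K^2 .
\end{equation}
As $\E J'_a\le3\sigma^2/K$, it follows that $\E(J'_a)^2\le C\sigma^4/K^2$.

Burkholder's inequality \cite{hallheyde} states that the fourth moment of a sum of martingale differences and the second moment of their sum of squares are comparable up to absolute constants. Applying it in both orders gives
\[
\E J_a^2\le C\,\E(S^{(a)}-S^{(a-1)})^4\le C\,\E(J'_a)^2\le C\sigma^4/K^2 .
\]
Given the seeds and shuffles of earlier blocks, $J_a$ and $J'_a$ both have mean equal to the conditional variance of $S^{(a)}$. The differences $J_a-J'_a$ are therefore orthogonal, and $\E(\sum_a(J_a-J'_a))^2\le C\sigma^4/K$. Combining this with \eqref{eq:blocks} and $\E\sum_aJ'_a=\sigma^2$ proves the bound. The first part of \eqref{eq:doob} follows from $|\xi_m|\le b\le\varepsilon\sigma$.
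\end{proof}

\subsection*{Proof of Theorem~\ref{thm:be}}
\begin{proof}
Assume $\E S=0$. Use the random reveal and the notation $M_m,R_m,Q_m$ above. Put $\beta=b\sqrt{H_N}=\varepsilon\sigma$ and $\rho=K\beta$, where $K\ge2$ is chosen at the end. The constants $C$ below do not depend on $K$.

\emph{Step 1: smoothing.} Let $g(y)=\PP(S\le y)-\Phi(y/\sigma)$, and let $G$ be standard normal. Define $\delta=\sup_y|g(y)|$ and $\delta^*=\sup_y|\E g(y-\rho G)|$. If $g(y_0)\ge0$, then $g\ge g(y_0)-4\rho/\sigma$ on $[y_0,y_0+4\rho]$. Since $\PP(|G|\le2)\ge0.95$,
\[
\delta^*\ge\E g(y_0+2\rho-\rho G)\ge0.95\,g(y_0)-0.05\,\delta-4\rho/\sigma .
\]
If $g(y_0)<0$, use the interval to the left of $y_0$ in the same way. Taking the supremum over $y_0$ gives
\begin{equation}\label{eq:smooth}
\delta\le2\delta^*+8K\varepsilon .
\end{equation}

\emph{Step 2: expansion along the reveal.} Fix $y$. Let $u(x,v)=\Phi((y-x)/\sqrt v)$ and $v_m=R_m+\rho^2$. Then
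\[
\E g(y-\rho G)=\E u(M_N,v_N)-u(M_0,v_0).
\]
Fixing one seed changes $S$ pointwise by at most $b$, so it changes its standard deviation by at most $b$. Hence both $|\xi_m|$ and $|\sqrt{v_m}-\sqrt{v_{m-1}}|$ are at most $b\le\sqrt{v_{m-1}}/2$. On the rectangle with corners $(M_{m-1},v_{m-1})$ and $(M_m,v_m)$, the Gaussian decay of the derivatives of $\Phi$ therefore gives
\[
|\partial_x^ju|\le Cv_{m-1}^{-j/2}\psi_{m-1}\quad(j=3,4),\qquad\psi_m\triangleq\exp\big(-|y-M_m|/\sqrt{v_m}\big).
\]
Expand to second order in $x$ and first order in $v$. Since $\partial_vu=\frac12\partial_x^2u$ and $v_m-v_{m-1}=Q_m-\xi_m^2$,
\[
u(M_m,v_m)-u(M_{m-1},v_{m-1})=\xi_m\,\partial_xu+Q_m\,\partial_vu+E_m,
\]
where the derivatives are evaluated at $(M_{m-1},v_{m-1})$ and
\[
|E_m|\le C\psi_{m-1}\bigg(\frac{|\xi_m|^3+|\xi_m|\,|Q_m-\xi_m^2|}{v_{m-1}^{3/2}}+\frac{(Q_m-\xi_m^2)^2}{v_{m-1}^2}\bigg)
\le\frac{C\psi_{m-1}}{v_{m-1}^{3/2}}\Big(\beta\xi_m^2+\frac{Q_m^2}{\beta}\Big).
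\]
The last step uses $|\xi_m|\le\beta\le\sqrt{v_{m-1}}$ and $|\xi_mQ_m|\le\beta\xi_m^2+Q_m^2/\beta$. The two derivative terms have mean zero, so $|\E g(y-\rho G)|\le\sum_m\E|E_m|$.

\emph{Step 3: summing the errors.} For integers $a\ge0$ and $j\ge1$, put $\rho_a=2^a\rho$ and
\[
B_m^{a,j}\triangleq\{\rho_a\le\sqrt{v_m}<2\rho_a,\ |y-M_m|\le j\rho_a\}.
\]
Then $\psi_mv_m^{-3/2}\le\sum_{a,j}e^{-(j-1)/2}\rho_a^{-3}\,\ind(B_m^{a,j})$. Fix $a$ and $j$, and let $\tau$ be the first $m<N$ at which $B_m^{a,j}$ occurs, with $\tau=\infty$ if there is none. On $\{\tau<\infty\}$ we have $\E[\sum_{m>\tau}\xi_m^2\mid\F_\tau]=R_\tau\le4\rho_a^2$. On the same event, \eqref{eq:step} gives
\[
\E\Big[\sum_{m>\tau}\ind(B_{m-1}^{a,j})\,Q_m^2\,\Big|\,\F_\tau\Big]\le520\,b^2\rho_a^2H_N=520\,\beta^2\rho_a^2 .
\]
Therefore
\[
\E\sum_m\ind(B_{m-1}^{a,j})\Big(\beta\xi_m^2+\frac{Q_m^2}\beta\Big)\le524\,\beta\rho_a^2\,\PP(\tau<\infty).
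\]
By Chebyshev's inequality, $\PP(|S-M_\tau|\le4\rho_a\mid\F_\tau)\ge3/4$ on $\{\tau<\infty\}$. Hence
\[
\PP(\tau<\infty)\le\t\frac43\,\PP\big(|S-y|\le(j+4)\rho_a\big)\le Cj\big(\delta+\min\{1,\rho_a/\sigma\}\big).
\]
Sum over $j$ and $a$, noting that at most $1+\log_2(1/\varepsilon)$ values of $a$ have $\rho_a\le\sigma$. This gives
\[
\delta^*\le C\sum_{a\ge0}\frac\beta{\rho_a}\big(\delta+\min\{1,\rho_a/\sigma\}\big)\le\frac{C_1\delta}{K}+C\varepsilon\log(e/\varepsilon)
\]
for an absolute constant $C_1$. Take $K=\max\{2,4C_1\}$ and substitute into \eqref{eq:smooth}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Write $\chi_l=2Z_l-1$.

(a) Take $y_i\equiv1$, with $\Gamma_i=\{1,i\}$ for $i\le k$ and $\Gamma_i=\{i\}$ otherwise. Use linear transport weights for a fixed homogeneous shift $\Delta\ne0$, so $X_i=1+\Delta\sum_{l\in\Gamma_i}\chi_l$. Then $S-n=\Delta(k\chi_1+\sum_{l\ge2}\chi_l)$. We may take $b=4|\Delta|k$, while $\sigma^2=\Delta^2(k^2+n-1)$. The standardized limit is $(a\chi_1+G)/\sqrt{1+a^2}$, with $G$ an independent standard normal. Its fourth cumulant is nonzero.

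(b) Split the units into $m=n/k$ groups of size $k$. Let $X_i=\chi_l$, where $l$ is the first member of the group of $i$. Then $S/k$ is a sum of $m$ independent signs, so $\sigma^2=nk$ and $b/\sigma=2/\sqrt m$. This sum has an atom of mass at least $1/(C\sqrt m)$. Its distribution function differs from any continuous one by at least half that mass.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:inference}}

We first prove the alignment property used for part (b).

\begin{lemma}\label{lem:align}
Reveal the seeds in the order $1,\dots,N$. Let $|X_i|\le t$, let $T_l=\sum_{i\in I_l}X_i$, and let $\xi_l$ be the Doob increments of $\sum_iX_i$. For any square-integrable martingale differences $\xi'_l$ in this filtration,
\[
\E\Big(\sum_l(T_l-\xi_l)\,\xi'_l\Big)^2\le9k^2t^2\sum_l\E(\xi'_l)^2 .
\]
\end{lemma}
\begin{proof}
Write $d_mG=\E[G\mid\F_m]-\E[G\mid\F_{m-1}]$ and $\omega^2=\sum_l\E(\xi'_l)^2$. By independence, $d_mX_i=0$ unless $i\in I_m$. Hence $d_lT_l=\xi_l$, and
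\[
T_l-\xi_l=\E[T_l\mid\F_{l-1}]+\sum_{m>l}d_mT_l .
\]
Define the martingales $G_{i,m}=\sum_{l\in\Gamma_i,\,l\le m}\xi'_l$. Exchanging sums gives
\[
\sum_l(T_l-\xi_l)\xi'_l=\sum_l\E[T_l\mid\F_{l-1}]\,\xi'_l+\sum_m\sum_{i\in I_m}G_{i,m-1}\,d_mX_i .
\]
Both outer sums are sums of martingale differences. The first has second moment at most $k^2t^2\omega^2$. By Cauchy--Schwarz, the second has second moment at most $k\sum_i\E\sum_mG_{i,m-1}^2(d_mX_i)^2$.

Fix $i$ and let $A_j=\max_{m\le j}G_{i,m}^2$, so $A_0=0$. Summation by parts gives
\[
\E\sum_mA_{m-1}(d_mX_i)^2=\E\sum_j(A_j-A_{j-1})\Var(X_i\mid\F_j)\le t^2\,\E A_N\le4t^2\,\E G_{i,N}^2,
\]
where the last step is Doob's maximal inequality. Since $\sum_i\E G_{i,N}^2\le k\omega^2$, the second sum has second moment at most $4k^2t^2\omega^2$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
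Choose $\eta_n\to0$ slowly enough that \eqref{eq:lindeberg} holds with $\eta=\eta_n$. Put
\[
t=\frac{\eta_n}{k\sqrt{H_s}},\qquad X_i=\zeta_i\ind\{\|\zeta_i\|\le t\},\qquad X'_i=\zeta_i-X_i .
\]
Then $k\sum_i\E\|X'_i\|^2\to0$. By \eqref{eq:drop} with $c_i=1$, the covariance of $\sum_iX'_i$ tends to zero. The covariance of $\sum_iX_i$ therefore tends to $\mathrm{Id}_r$.

(a) For a fixed unit vector $a$, the sum $\sum_ia^\top X_i$ has load at most $2kt$ and harmonic degree at most $H_s$. Since $(2kt)^2H_s=4\eta_n^2\to0$, Theorem~\ref{thm:clt} shows that it satisfies \eqref{eq:doob}. The Doob increments of $\sum_ia^\top X'_i$ have expected sum of squares tending to zero. By the triangle inequality, $\sum_ia^\top\zeta_i$ also satisfies \eqref{eq:doob}. It has mean zero and variance one, so the Cram\'er--Wold device gives the joint limit.

(b) Let $\xi_{(l)}\in\mathbb R^r$ be the Doob increment of $\sum_iX_i$ at the step of the random reveal that uncovers seed $l$. Given the order, these increments are orthogonal, and $\sum_l\E\|\xi_{(l)}\|^2\to r$. By the proof of (a) and polarization,
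\begin{equation}\label{eq:qvmatrix}
\sum_l\xi_{(l)}\xi_{(l)}^\top\xrightarrow{p}\mathrm{Id}_r .
\end{equation}
Write $\bar\zeta=n^{-1}\sum_i\zeta_i$ and
\[
\widehat T_l\triangleq\Sigma^{-1/2}\sum_{i\in I_l}(\widehat\theta_i-\widehat\theta)=\sum_{i\in I_l}X_i+\sum_{i\in I_l}X'_i-|I_l|\,\bar\zeta .
\]
We claim that
\begin{equation}\label{eq:cross}
\sum_l\widehat T_l\,\xi_{(l)}^\top\xrightarrow{p}\mathrm{Id}_r ,
\end{equation}
and treat the three parts of $\widehat T_l$ in turn.

For the first part, apply Lemma~\ref{lem:align} entrywise, conditionally on the order. Since $kt\to0$, its contribution differs from \eqref{eq:qvmatrix} by $o_p(1)$.

The second part contributes $\sum_iX'_iG_i^\top$, where $G_i=\sum_{l\in\Gamma_i}\xi_{(l)}$ and $\sum_i\E\|G_i\|^2=O(k)$. By Cauchy--Schwarz, its expected norm is $O((k\sum_i\E\|X'_i\|^2)^{1/2})=o(1)$.

The third part contributes $-\bar\zeta\,(\sum_l|I_l|\,\xi_{(l)})^\top$. Its expected norm is $O(k/n)$, because $\E\|\bar\zeta\|^2=r/n^2$. Moreover, \eqref{eq:drop} gives
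\[
1-o(1)\le\Var\Big(\sum_ia^\top X_i\Big)\le knt^2\le\eta_n^2n/k,
\]
so $k/n\to0$. This proves \eqref{eq:cross}.

By Cauchy--Schwarz, \eqref{eq:qvmatrix}, and \eqref{eq:cross}, uniformly over unit vectors $a$,
\[
n^2a^\top\Sigma^{-1/2}\widehat V\Sigma^{-1/2}a=\sum_l(a^\top\widehat T_l)^2\ge\frac{\big(\sum_l(a^\top\widehat T_l)(a^\top\xi_{(l)})\big)^2}{\sum_l(a^\top\xi_{(l)})^2}=1-o_p(1).
\]

(c) By Cauchy--Schwarz and (b), simultaneously for all $a$,
\[
\big(a^\top(\widehat\theta-\theta)\big)^2\le\Big\|\sum_i\zeta_i\Big\|^2\,\frac{a^\top\Sigma a}{n^2}\le(1+o_p(1))\Big\|\sum_i\zeta_i\Big\|^2a^\top\widehat Va .
\]
By (a), $\|\sum_i\zeta_i\|^2$ converges to the chi-square law with $r$ degrees of freedom.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:curve}}
\begin{proof}
Let $p_0=\min\{p,1-p\}$. Hypercontractivity \cite[Chapter 10]{odonnell} states that a polynomial $f$ of degree at most $d$ in independent Bernoulli$(p)$ variables satisfies $\|f\|_m\le((m-1)/p_0)^{d/2}\|f\|_2$ for $m\ge2$. The factor multiplying $Y_i$ in $\widehat\theta_{i,j}$ has $L^2$ norm at most one. With $m=2+3\log n$, it follows that
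\[
\big(\E\|\zeta_i\|^m\big)^{1/m}\le B\triangleq C_{p,d}\,Mm^{d/2}\gamma^{-1/2},
\]
where $C_{p,d}$ depends only on $p$ and $d$. Fix $\eta>0$ and put $t=\eta/(k\sqrt{H_s})$. Since $H_s\le1+\log n$, the hypothesis gives $B/t\to0$. Once $B/t\le1/e$, the expression in \eqref{eq:lindeberg} is at most
\[
knB^2(B/t)^{m-2}\le knt^2n^{-3}\to0 .
\]
Apply Theorem~\ref{thm:inference}(c) with $r=d+1$ and $a=a(q)$.
\end{proof}

\end{document}
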